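\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\Ob}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}

\title{Deconfounding over Long Horizons: Exact Rates for Off-Policy Evaluation in POMDPs with an Unrestricted Logging Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal methods for off-policy evaluation in confounded partially observed Markov decision processes (POMDPs) need a rich proxy for the hidden state that the logging policy ignores. We study finite POMDPs with neither requirement. The logger may use all past states and observations, and the observation may be a single bit. With so poor a proxy, trajectories of any fixed length typically fail to identify policy values. We show that long trajectories can succeed, and we determine how quickly. The answer is governed by one function $\Lambda(q)$, the least growth rate in $L^q$ of the adjustments with which a logger can hide a change in the state distribution. Locally at almost every POMDP and finite-window logger, and against competing explanations with arbitrary loggers, the identified set at horizon $H$ has radius $\exp\{-H\max(\Lambda(\infty),0)+o(H)\}$. From $n$ trajectories of logarithmic length, the optimal width of a valid confidence set has exponent $1/q^*$, where $q^*=\inf\{q\ge2:\Lambda(q)>0\}$. The root-$n$ rate, slower polynomial rates, and non-identification each occur on open sets of models. One procedure attains the optimal exponent without knowing it, using a convergent series in place of a bridge function. In particular, one noisy bit per step gives root-$n$ evaluation, up to logarithms, for any number of slowly moving hidden states.
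\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks what a target policy would earn, using trajectories recorded while someone else made the decisions. If that decision maker acted on information missing from the record, the data are confounded. \citet{bk} model this by a partially observed Markov decision process (POMDP) and remove the confounding by proximal causal inference. Their approach has two requirements. Part of each observation must have no influence on the logged action. That part must also be rich enough for bridge functions to exist, which in their tabular example means taking at least as many values as the hidden state.

Consider a ward where patients move among ten stages of an illness, and the record shows only the treatments and whether a noisy alarm sounded each hour. The physician examines the patient, hears the alarm, and remembers the preceding hours. Both requirements fail. It is tempting to pool many alarms into a richer proxy, but later alarms depend on later treatments, which are confounded too. Indeed, for almost every POMDP of this size, no record of fixed length identifies the policy values. The two questions posed by Bennett and Kallus therefore return: when are policy values identified, and how accurately can they be estimated?

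We answer both by asking what it costs a logger to hide something. A wrong POMDP can explain the data only if its logger cancels every visible consequence of the error. Each cancellation disturbs the next hidden state and calls for another. If these adjustments must grow, they eventually require negative probabilities, and the wrong POMDP is refuted. Let $\Lambda(q)$ be their least possible exponential growth rate in $L^q$. We prove the following.

\begin{enumerate}
\item By duality, $\Lambda(q)>0$ exactly when the hidden state has an unbiased estimate given by a geometrically contracting \emph{bridge series} in the observed future (Theorem~\ref{thm:dual}).
\item The identified set shrinks exponentially in the horizon exactly when $\Lambda(\infty)>0$, and its rate is then $\Lambda(\infty)$ (Theorem~\ref{thm:id}).
\item With $n$ trajectories of logarithmic length, the best confidence sets valid for all loggers have width exponent $1/q^*$, where $q^*=\inf\{q\ge2:\Lambda(q)>0\}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
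\end{enumerate}

The matching rates are local, and hold at almost every POMDP and finite-window logger, for all sizes of the state, action and observation spaces. The upper bounds also hold over any compact class on which $\Lambda$ is positive. We exhibit one such class: it suffices that states last about as long as it takes to tell them apart. A three-state example shows that the exponents $1/q^*$ are dense in $[0,1/2]$.

\section{Related Work}

The closest line of work treats OPE in confounded POMDPs by the negative-control methods of \citet{mgt} and \citet{kmu}. It begins with \citet{tenn}, \citet{nair} and \citet{bk}, and continues with \citet{shi}, \citet{mqz}, \citet{lu}, \citet{hong} and \citet{kuang}. These works exclude an effect of the outcome proxy on the logged action, and they invert a fixed number of observations. \citet{xu} instead use a designated instrument, and \citet{hushum} identify Markov models with hidden states under injectivity conditions. Our unrestricted logger is the privileged agent of \citet{gasse}, who derive bounds from the logs and combine the logs with experiments. We find the rate at which the logs alone determine the answer.

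A second line uses the observed future as a proxy when there is no confounding \citep{uehara}. \citet{jajoo} and \citet{luo} prove exponential lower bounds when a known logger has memory. \citet{luo} also give an upper bound using representations of the value that stay correct at every history. Our bridges have this property under every unknown logger that sees the state. Polynomial rates arise from mixing and overlap in \citet{huwager}, and from thin support in \citet{khan}. In our setting overlap holds and the evaluation horizon is fixed, so the slow rates come from confounding.

Several of our tools are adapted from elsewhere. Inputs that leave no trace in the output are classical in geometric control \citep{basile} and in the study of undetectable attacks \citep{pasq}. A threshold for stabilizing a randomly varying linear system appears in \citet{athans}. Our series has the form of a perpetuity, and $q^*$ resembles the tail index of \citet{kesten}. Undoing the effect of each realized action recalls the structural nested models of \citet{robins}. The last step of our lower bound is the two-point argument for confidence sets, as in \citet{low}.

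\section{Problem Setting}

We consider a time-homogeneous POMDP $\theta=(\nu,T,P_O)$ with $N\ge2$ states and finite sets $\A$ and $\Ob$ of at least two actions and two observations. The initial state is $S_0\sim\nu$. In step $t$ an action $A_t$ is taken, the state moves to $S_t\sim T_{A_t}(\cdot\mid S_{t-1})$, and $O_t\sim P_O(\cdot\mid S_t)$ is recorded. Rewards are recorded as part of the observation. The observed trajectory is $\tau_t=(A_1,O_1,\dots,A_t,O_t)$.

A \emph{word} $h$ is a sequence of $|h|$ action--observation pairs. We treat $T_a$ and $P_O$ as column-stochastic matrices, and set
\[
D_o=\diag P_O(o\mid\cdot),\qquad B_{ao}=D_oT_a,\qquad B_h=B_{a_to_t}\cdots B_{a_1o_1}.
\]
We call a POMDP \emph{regular} if every $T_a$ is invertible and $P_O$ has positive entries. Primes mark the matrices of a competing POMDP $\theta'$ on the same spaces. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and $\e_s$ for the unit vectors.

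A \emph{logger} is any rule that chooses $A_{t+1}$ from all earlier states, actions and observations, together with private randomness. For any logger, the vectors $x(h)=\Pr(\tau_t=h,S_t=\cdot)$ and $x(h,a)=\Pr(\tau_t=h,S_t=\cdot,A_{t+1}=a)$ satisfy
\begin{equation}\label{eq:flow}
x(h)=\sum_a x(h,a),\qquad x(hao)=B_{ao}\,x(h,a).
\end{equation}
We call any solution of \eqref{eq:flow} in $\R^N$, possibly signed, a \emph{flow}. It has \emph{depth} $k$ if $x(h)$ is defined for $|h|\le k$. Every nonnegative flow with $x(\emptyset)=\nu$ comes from a logger, namely the one that takes action $a$ with probability $x(h,a)_s/x(h)_s$ in state $s$ after $h$.

The data are $n$ independent copies of $\tau_H$, generated by a POMDP $\theta$ and a logger $\pi_b$. We write $P(h)=\one^\top x(h)$ and $P(h,a)=\one^\top x(h,a)$ for their probabilities. Fix an evaluation horizon $\ell\ge N$. For a target policy $\pi_e$ that may use the whole observed past, and a reward function $r$ with values in $[0,1]$, let $v_\theta(\pi_e,r)$ be the expectation of $r(\tau_\ell)$ under $\pi_e$. We measure error by
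\[
d(\theta,\theta')=\sup_{\pi_e,r}|v_\theta(\pi_e,r)-v_{\theta'}(\pi_e,r)|.
\]

Two assumptions describe the pair $(\theta,\pi_b)$ at which we measure accuracy. The analyst may not rely on them: competing explanations of the data can use any logger.

\begin{assumption}[Positivity and finite window]\label{asm:pos}
All entries of $\nu,T,P_O$ are positive. The logger has positive probabilities $\pi_b(a\mid S_t,\tau_t)$. For some $L\ge2$ and all $t\ge L$, these are a fixed function of $S_t$ and of the \emph{window} formed by the last $L$ pairs of $\tau_t$.
\end{assumption}

\begin{assumption}[General position]\label{asm:gen}\leavevmode
\begin{enumerate}
\item Every $T_a$ is invertible, and the columns of $P_O$ are pairwise distinct.
\item The rows $\one^\top B_h$ with $|h|<N$ span $\R^N$. For each window $m$, the vectors $x(h)$ with $h$ ending in $m$ and $|h|<L+N$ span $\R^N$.
\item Write a window as $(w,z,o)$, where $w$ is its oldest pair and $o$ its newest observation. For all $s$, $z$ and $o\ne o'$, the matrix with rows
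\[
\big(\pi_b(\cdot\mid s,w,z,o),\ \pi_b(\cdot\mid s,w,z,o')\big),\qquad w\in\A\times\Ob,
\]
has rank $2|\A|-1$.
\end{enumerate}
\end{assumption}

For each $L\ge2$, Assumption~\ref{asm:gen} holds for Lebesgue-almost every pair satisfying Assumption~\ref{asm:pos}. Each condition fails only on the common zeros of some polynomials, so one example of it suffices. For the second, take $T_a=I$, a uniform logger, and distinct values of $P_O(o\mid s)$ for one $o$. This gives Vandermonde matrices. For the third, pairs of probability vectors span a space of dimension $2|\A|-1$, and there are at least $2|\A|$ rows.

Assumption~\ref{asm:pos} provides a constant $K\ge1$ such that, for all $h,h',a,s$,
\begin{equation}\label{eq:K}
K^{-1}\le\frac{P(hh')}{P(h)P(h')}\le K,\qquad x(h,a)_s\ge P(h)/K.
\end{equation}
We verify this in Appendix~\ref{app:dual}.

\section{Identification Theory}

Say that $\theta'$ is \emph{compatible} with the logs at horizon $H$ if some logger gives $\tau_H$ the law $P$ under $\theta'$. For a class $\Theta$ of POMDPs, the radius of the identified set is
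\[
\rho_H(\Theta)=\sup\{d(\theta,\theta'):\theta'\in\Theta\text{ is compatible at horizon }H\}.
\]
We first describe what keeps this radius positive, and then what makes it shrink.

\subsection{Identification from Finite Horizons and Its Limitations}

\begin{definition}[Masks]
A \emph{mask} is a flow $\delta$ of infinite depth with $\delta(\emptyset)\neq0$ and $\one^\top\delta(h)=0$ for every $h$. For $q\in[2,\infty]$, let $\|\delta\|_{k,q}$ be the $L^q(P)$ norm of $\|\delta(\tau_k)\|/P(\tau_k)$. Define
\[
\Lambda(q)=\inf_{\text{masks }\delta}\ \limsup_{k\to\infty}\frac1k\log\|\delta\|_{k,q},
\qquad q^*=\inf\{q\ge2:\Lambda(q)>0\},
\]
with $\inf\emptyset=\infty$. For a competing POMDP, $\Lambda_{\theta'}(q)$ is defined using the flows of $\theta'$ and the same $P$.
\end{definition}

Adding a mask to the true flow changes the distribution of the hidden state and no observed probability. The ratio $\|\delta(h)\|/P(h)$ is the size of the change conditional on $h$, and it must stay small if probabilities are to remain nonnegative. The function $\Lambda$ is nondecreasing.

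\begin{proposition}\label{prop:finite}
Let Assumption~\ref{asm:pos} hold and let $\theta$ be regular. If $P_O$ has rank $N$, there are no masks and $\Lambda\equiv\infty$. If $|\A|(N-|\Ob|)\ge N-1$, then $\Lambda(\infty)<\infty$ for almost every $T$.
\end{proposition}

The first case is the rank condition in the tabular example of \citet{bk}. The second includes binary observations with any $N\ge3$. There, Theorem~\ref{thm:id} below shows that $\rho_H>0$ at every finite horizon.

\subsection{Identification by Bridge Series}

An ordinary bridge function expresses a function of the hidden state as the expectation of an observed quantity. We allow a remainder that depends on a later hidden state, and then bridge the remainder.

\begin{definition}[Bridges with remainder]
A \emph{$k$-step bridge} for $\theta$ is a family of $N\times N$ matrices $F(h)$, $|h|\le k$, with
\begin{equation}\label{eq:bridge}
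F(\emptyset)=I,\qquad F(h)=\sum_oF(hao)B_{ao}\quad\text{for every }a\text{ and }|h|<k,
\end{equation}
together with a decomposition $F(h)=g_h\one^\top+\Psi_h$, $g_h\in\R^N$, for $|h|=k$. We write $\|\Psi\|_p$ for the $L^p(P)$ norm of $\|\Psi_{\tau_k}\|$, and $\beta_k(p)$ for its infimum over $k$-step bridges.
\end{definition}

Equation \eqref{eq:bridge} holds for each action separately. Hence $F(\tau_j)\e_{S_j}$ is a martingale under every logger, even when we condition on the next action. Cut the trajectory after time $t$ into blocks $h_1,h_2,\dots$ of $k$ steps, and put $\Pi_0=I$ and $\Pi_j=\Psi_{h_1}\cdots\Psi_{h_j}$. Apply the martingale property block by block. For every bounded stopping index $J$ we obtain
\begin{equation}\label{eq:series}
\E\Big[\sum_{j<J}\Pi_j\,g_{h_{j+1}}+\Pi_J\,\e_{S_{t+Jk}}\ \Big|\ \tau_t,S_t,A_{t+1}\Big]=\e_{S_t}.
\end{equation}
The sum is observed, and so is the bound $\|\Pi_J\|$ on the last term. By \eqref{eq:K}, under $P$,
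\begin{equation}\label{eq:moment}
\big(\E\|\Pi_j\|^p\big)^{1/p}\le(K\|\Psi\|_p)^j.
\end{equation}
So if $K\|\Psi\|_p<1$, the \emph{bridge series} $\sum_{j\ge0}\Pi_jg_{h_{j+1}}$ converges in $L^p(P)$ and is an unbiased estimate of $\e_{S_t}$. Masks are the only obstruction to such a contraction.

\begin{theorem}[Duality]\label{thm:dual}
Let Assumption~\ref{asm:pos} hold, let $q\in[2,\infty]$, and let $1/p+1/q=1$. For every regular $\theta'$, with $\beta_k$ computed for $\theta'$,
\[
\Lambda_{\theta'}(q)=\lim_{k\to\infty}-\frac1k\log\beta_k(p)=\sup_{k\ge1}\,-\frac1k\log\big(K\beta_k(p)\big).
\]
For every real $\lambda$, the regular POMDPs with $\Lambda_{\theta'}(q)>\lambda$ form an open set.
\end{theorem}

Each $\beta_k(p)$ is the value of a finite convex program, so positivity of $\Lambda$ always has a finite certificate. Also, $\Lambda(\infty)>0$ implies $q^*<\infty$, because $K\|\Psi\|_1<1$ implies $K\|\Psi\|_p<1$ for $p$ near $1$. Our main identification result follows.

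\begin{theorem}[Rate of identification]\label{thm:id}
Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold.
\begin{enumerate}
\item[(a)] Let $\Theta$ be any neighborhood of $\theta$. For each nonzero $\lambda>\Lambda(\infty)$ there is $c>0$ with $\rho_H(\Theta)\ge c\min(1,e^{-\lambda H})$ for all $H$. If $\Lambda(\infty)<0$, a single $\theta'\in\Theta$ with $d(\theta,\theta')>0$ is compatible at every horizon.
\item[(b)] Let $\Theta\ni\theta$ be a compact set of regular POMDPs with $\Lambda_{\theta'}(\infty)>0$ throughout. For each $\lambda<\Lambda(\infty)$ there is $C$ with $\rho_H(\Theta)\le Ce^{-\lambda H}$ for all $H$.
\end{enumerate}
In particular, for every sufficiently small ball $\Theta$ around $\theta$,
\[
\lim_{H\to\infty}-\frac1H\log\rho_H(\Theta)=\max\{\Lambda(\infty),0\}.
\]
\end{theorem}

For (a), we perturb one transition matrix and start a new copy of a mask whenever that matrix is used. For (b), we apply the competing POMDP's own bridge series to the data. This shows that its flow is, up to a small error, a linear image of the true flow with coefficients that depend only on the window and the action. The infinitely many choices of its logger are thus reduced to finitely many matrices, and Assumption~\ref{asm:gen} forces them all to equal one permutation. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

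Positivity of $\Lambda$ on $\Theta$ takes the place of a completeness assumption, and we make no claim about POMDPs outside $\Theta$. Some condition like Assumption~\ref{asm:gen}(3) is also needed. Appendix~\ref{app:ex} shows that when $\pi_b$ depends on the state alone, the values are never identified unless the analyst knows that it does. \citet{bk} treat the case where this is known.

\subsection{A Specific Bridge Series for Slowly Moving States}

Fix $\Delta,p_0>0$ and let $k_\Delta=\lceil2\Delta^{-2}\log(4N)\rceil$. Let $\Theta_{\rm slow}$ consist of the POMDPs in which $P_O\ge p_0$, any two columns of $P_O$ are at total variation distance at least $\Delta$, and
\[
T_a(s\mid s)\ge1-\frac1{10k_\Delta}\qquad\text{for all }a,s.
\]
This is a compact set of regular POMDPs. It places no lower bound on the number of observation values. The actions may still have a large effect on the long-run state distribution.

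\begin{proposition}\label{prop:slow}
Every $\theta'\in\Theta_{\rm slow}$ has a $k_\Delta$-step bridge with $\|g_h\|\le2$ and $\|\Psi_h\|\le1/2$ for all $h$. Its bridge series is bounded by $4$ and is unbiased for $\e_{S_t}$ under every logger. Moreover $\Lambda_{\theta'}(q)\ge(\log2)/k_\Delta$ for all $q$ and every $P$.
\end{proposition}

\subsection{Example: Three States and One Bit}

All regimes already occur with three states.

\begin{proposition}\label{prop:three}
Let $N=3$ and $|\A|=|\Ob|=2$. For all $\mu_0,\mu_1,\zeta>0$ there is a nonempty open set of pairs $(\theta,\pi_b)$ satisfying Assumption~\ref{asm:pos} on which
\[
\Big|\Lambda(q)-\frac1q\log\frac{\mu_0^q+\mu_1^q}{2}\Big|\le\zeta\qquad\text{for all }q\in[2,\infty].
\]
At $q=\infty$ the subtracted term is $\log\max(\mu_0,\mu_1)$.
\end{proposition}

Take $\zeta$ small. If $\mu_0,\mu_1<1$, even infinite trajectories do not identify the values. If $\mu_0,\mu_1>1$, then $q^*=2$. For any $q_0\in(2,\infty)$, choosing $\mu_0\ne\mu_1$ with $\mu_0^{q_0}+\mu_1^{q_0}=2$ makes $q^*$ as close to $q_0$ as we wish.

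\section{Policy Value Estimators}\label{sec:est}

We now turn \eqref{eq:series} into a confidence set. A bridge series may have heavy tails, so we stop it when its remainder becomes large. The best bridge depends on the unknown $P$, so we use all bridges on a grid.

Assume $H\ge\log n$. Put $k_n=\lfloor\log\log\log n\rfloor$ and $H_n=\min(H,\lfloor\log^2n\rfloor)$. A \emph{test} consists of a block length $k\le k_n$, an integer cutoff $M\in[2,n]$, and arrays $(g_h,\Psi_h)_{|h|=k}$ with entries in $n^{-4}\mathbb Z\cap[-\log n,\log n]$. It is \emph{valid} for $\theta'$ if these arrays are entrywise within $n^{-4}$ of those of a $k$-step bridge for $\theta'$.

Take a test, an action $a$, and a word $h$ of length $t\le k_n$. Form the blocks after time $t$. Let $J$ be the first index with $\|\Pi_J\|\ge M$, capped at $\bar J=\lfloor(H_n-k_n)/k\rfloor$. With $\chi$ the indicator of $\{\tau_t=h,A_{t+1}=a\}$ and $\E_n$ the sample mean, define
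\[
X=\chi\sum_{j<J}\Pi_jg_{h_{j+1}},\qquad U=\chi\|\Pi_J\|,\qquad Z=\|X\|+U,\qquad
\hat\sigma=\Big(\sqrt{\frac{\E_nZ^2}{n}}+\frac Mn\Big)\log^8n.
\]
The confidence set $\mathcal C_n$ contains $\theta'$ if $\theta'$ has a nonnegative flow $x'$ with $x'(\emptyset)=\nu'$ such that
\begin{equation}\label{eq:Cn}
|\one^\top x'(h,a)-\E_n\chi|\le\frac{\log n}{\sqrt n},\qquad
\|x'(h,a)-\E_nX\|\le\E_nU+\hat\sigma.
\end{equation}
The first inequality is required for all such $(h,a)$, and the second for all such $(h,a)$ and all tests valid for $\theta'$. The range of $v_{\theta'}(\pi_e,r)$ over $\mathcal C_n\cap\Theta$ gives simultaneous confidence intervals for all policy values. Any member of $\mathcal C_n\cap\Theta$ gives point estimates.

\subsection{Coverage and Rate of Convergence}

\begin{theorem}\label{thm:upper}
Let $H\ge\log n$, and let $n$ exceed a number depending only on $N,|\A|,|\Ob|$.
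\begin{enumerate}
\item[(a)] Under every POMDP with $N$ states and every logger, $\mathcal C_n$ contains the true POMDP with probability at least $1-1/n$.
\item[(b)] Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold and let $q\in[2,\infty)$. Let $\Theta\ni\theta$ be a compact set of regular POMDPs with $\Lambda_{\theta'}(q)>0$ throughout. There is $C$ such that, if $H\ge C\log n$, then with probability at least $1-1/n$,
\[
\sup_{\theta'\in\mathcal C_n\cap\Theta}d(\theta,\theta')\le Cn^{-1/q}\log^{14}n.
\]
\end{enumerate}
\end{theorem}

The construction uses neither $q$ nor $L$. The rate comes from balancing a truncation bias of order $M^{1-p}$ against a sampling error of order $(M^{2-p}/n)^{1/2}$. We have not tried to reduce the logarithmic factor.

\subsection{Optimality}

Call a confidence set \emph{honest on $\Theta$} at level $1-\alpha$ if it has that coverage under every $\theta'\in\Theta$ and every logger. Diameters are measured in $d$.

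\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold, let $\Theta$ be any neighborhood of $\theta$, and let $\mathcal D_n$ be honest on $\Theta$ at level $1-\alpha>1/2$.
\begin{enumerate}
\item[(a)] If $H=O(\log n)$, then for every $\gamma>1/q^*$,
\[
\liminf_{n\to\infty}P\big(\diam\mathcal D_n\ge n^{-\gamma}\big)\ge1-2\alpha.
\]
\item[(b)] If $\Lambda(q)<0$ for a finite $q$, there is $c>0$ such that, for all $n$ and $H$, $\diam\mathcal D_n\ge c(nH)^{-1/q}$ with probability at least $1/2-\alpha$.
\end{enumerate}
\end{theorem}

For $q>q^*$, Theorem~\ref{thm:dual} shows that a small closed ball around $\theta$ meets the conditions of Theorem~\ref{thm:upper}(b). The two bounds therefore match.

\begin{corollary}[The optimal exponent]
Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold. Consider the $\gamma\ge0$ for which, for some ball $\Theta$ around $\theta$ and some $H=O(\log n)$, there are sets honest on $\Theta$ at level $1-\alpha\in(1/2,1)$ with diameter $O_P(n^{-\gamma})$. Their supremum is $1/q^*$.
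\end{corollary}

Combining Propositions~\ref{prop:finite} and~\ref{prop:slow} with Theorems~\ref{thm:id} and~\ref{thm:upper} gives the following answer for the ward of the introduction.

\begin{corollary}[One bit per step]
Let $|\Ob|=2$ and $N\ge3$. For almost every $\theta\in\Theta_{\rm slow}$ and almost every logger with window $L\ge2$, there are $c,C>0$ such that
\[
c\,e^{-CH}\le\rho_H(\Theta_{\rm slow})\le Ce^{-cH}\qquad\text{for all }H.
\]
For $H\ge C\log n$, the set $\mathcal C_n\cap\Theta_{\rm slow}$ has diameter $O_P(n^{-1/2}\log^{14}n)$. A horizon of order $\log n$ is necessary for honest inference at any polynomial rate.
\end{corollary}

\section{Conclusion}

A long record can substitute for a rich proxy that the logger ignores. Whether it does depends on the stability of the logger's possible concealments, and the growth rates $\Lambda(q)$ determine both how fast the identified set shrinks and the best exponent for inference.

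Several questions remain. Our theory covers finite, time-homogeneous POMDPs with a known number of states. Coverage holds for all loggers, but the rates are proved at finite-window loggers, with constants that depend on the instance. We do not determine the exponent when $H$ is a small multiple of $\log n$, or whether infinite trajectories identify the values when $\Lambda(\infty)=0$. Finally, $\mathcal C_n$ was designed to establish what is attainable. The explicit series of Proposition~\ref{prop:slow} is a more promising basis for a practical algorithm.

\appendix

\section{Masks, Bridges and Duality}\label{app:dual}

In the appendices, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $H$, $\epsilon$, $\eta$, or the particular $\theta'\in\Theta$.

\begin{proof}[Proof of \eqref{eq:K}]
Let $c_0$ be the smallest entry of $\nu,T,P_O,\pi_b$. From any state and history, the probability of a given word of length $j\in[1,L]$ together with a given final state lies in $[c_0^{3L},1]$. After $L$ steps, the law of the remaining trajectory depends only on that word and state. The probabilities of any word from two different starting points therefore differ by a factor of at most $K=c_0^{-3L}$. Averaging over starting states gives the first claim. For the second, $x(hao)_s\ge c_0^2P(h,a)\ge c_0^2P(hao)$ and $x(\emptyset)_s\ge c_0$. The next action costs one more factor $c_0$.
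\end{proof}

For the rest of this appendix, fix $q$ and a regular POMDP, and omit its primes. Call a flow of depth $k$ \emph{invisible} if $\one^\top\delta(h)=0$ for $|h|=k$. Since $\sum_{a,o}\one^\top\delta(hao)=\one^\top\delta(h)$, the same then holds for $|h|<k$. Let $c_k$ be the infimum of $\|\delta\|_{k,q}$ over invisible flows with $\|\delta(\emptyset)\|=1$. The matrices $B_{ao}$ are invertible, so a flow is a linear function of its values at level $k$. Hence $c_k>0$, and the infimum is attained when it is finite.

\begin{lemma}\label{lem:mask}
We have $\Lambda(q)=\lim_k k^{-1}\log c_k=\sup_k k^{-1}\log(c_k/K)$. For each $\lambda>\Lambda(q)$ there is a mask with $\|\delta\|_{j,q}\le Ke^{\lambda j}$ for all $j$.
\end{lemma}

\begin{proof}
If some $c_k$ is infinite, so are all later ones, there are no masks, and the claim holds. Suppose all are finite. The part of an invisible flow below a word $h$ is itself invisible, with root $\delta(h)$. By \eqref{eq:K}, for finite $q$,
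\[
\sum_{|h'|=l}P(hh')^{1-q}\|\delta(hh')\|^q\ge K^{1-q}P(h)^{1-q}c_l^q\|\delta(h)\|^q.
\]
Sum over $|h|=j$, or argue with maxima if $q=\infty$. This gives
\begin{equation}\label{eq:super}
\|\delta\|_{j+l,q}\ge c_l\|\delta\|_{j,q}/K.
\end{equation}
Thus $c_k/K$ is supermultiplicative. By Fekete's lemma, the limit and supremum in the statement have a common value $\tilde\Lambda$. By definition of $c_k$, $\Lambda(q)\ge\tilde\Lambda$.

Let $\lambda>\tilde\Lambda$. The positive sequence $c_ke^{-\lambda k}$ tends to zero, so it attains its running minimum infinitely often. For such $k$ we have $c_k\le e^{\lambda j}c_{k-j}$ for $0\le j\le k$. By \eqref{eq:super}, an optimal flow of depth $k$ then has $\|\delta\|_{j,q}\le Ke^{\lambda j}$ for all $j\le k$. A diagonal subsequence of these flows converges to a mask with the same bounds. Hence $\Lambda(q)\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:hb}
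We have $1/c_k\le\beta_k(p)\le N/c_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:flow} and \eqref{eq:bridge}, a bridge satisfies
\begin{equation}\label{eq:pair}
\delta(\emptyset)=\sum_{|h|=k}(g_h\one^\top+\Psi_h)\,\delta(h)\qquad\text{for every flow }\delta\text{ of depth }k.
\end{equation}
For invisible flows the $g_h$ terms vanish, and H\"older's inequality gives $1/c_k\le\|\Psi\|_p$.

For the other bound, view invisible flows as a subspace of the arrays $(\delta(h))_{|h|=k}$ with the norm $\|\cdot\|_{k,q}$. On this subspace, $\delta\mapsto\delta(\emptyset)_s$ has norm at most $1/c_k$. By Hahn--Banach it equals $\sum_h\psi_{s,h}^\top\delta(h)$, where $\|\psi_{s,\tau_k}\|_\infty$ has $L^p(P)$ norm at most $1/c_k$. Let $\Psi_h$ have rows $\psi_{s,h}^\top$, so that $\|\Psi\|_p\le N/c_k$. On the space of all flows, the linear map $\delta\mapsto\delta(\emptyset)-\sum_h\Psi_h\delta(h)$ vanishes whenever all the numbers $\one^\top\delta(h)$, $|h|=k$, vanish. It is therefore a linear function of them. This gives vectors $g_h$ satisfying \eqref{eq:pair}.

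It remains to obtain \eqref{eq:bridge}. Fix an action $a_0$ and define $F$ backward from level $k$ by $F(h)=\sum_oF(ha_0o)B_{a_0o}$. Applying \eqref{eq:pair} to flows that use only $a_0$ gives $F(\emptyset)=I$. Next fix $h$, $a\ne a_0$ and $u\in\R^N$. Take the flow with $\delta(h,a)=u$ and $\delta(h,a_0)=-u$ that uses only $a_0$ afterward and is zero elsewhere. Its root is zero, so \eqref{eq:pair} gives $\sum_oF(hao)B_{ao}u=F(h)u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The identities follow from Lemmas~\ref{lem:mask} and~\ref{lem:hb}. For openness, let $F$ be a bridge for a regular $\theta''$. For regular $\theta'$, define $F'(\emptyset)=I$ and
\begin{equation}\label{eq:correct}
F'(hao)=F(hao)+\Big(F'(h)-\sum_{o'}F(hao')B'_{ao'}\Big)(T'_a)^{-1}.
\end{equation}
Since $\sum_oB'_{ao}=T'_a$, the family $F'$ satisfies \eqref{eq:bridge} for $\theta'$. It is continuous in $\theta'$ and equals $F$ at $\theta'=\theta''$. Keep $g_h$ fixed and absorb the change into $\Psi_h$. Any strict upper bound on $\|\Psi\|_p$ then persists near $\theta''$, and the supremum formula gives openness.
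\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\Theta$ be a compact set of regular POMDPs with $\Lambda_{\theta'}(q)>\lambda$ throughout. Every $\theta'\in\Theta$ has a $k$-step bridge with $k\le C$, entries bounded by $C$, and $K\|\Psi\|_p\le e^{-\lambda k}/3$.
\end{lemma}

\begin{proof}
By the limit formula, each point of $\Theta$ has a bridge with $K\|\Psi\|_p<e^{-\lambda k}/3$. Formula \eqref{eq:correct} extends it to a neighborhood with bounded entries. Take a finite subcover.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

Let $\dist(\theta,\theta')$ be the largest difference between corresponding parameters, minimized over relabelings of the states. Trajectory probabilities are polynomials in the parameters, so $d\le C\dist$. Let $m(h)$ be the window at the end of $h$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold, and let $\Theta$ be a compact set of regular POMDPs. Let $x'$ be a flow of $\theta'\in\Theta$ with $x'(\emptyset)=\nu'$. Suppose there are matrices $G_{m,a}$ such that, for all $a$ and $L\le|h|\le L+N$,
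\[
\|x'(h,a)-G_{m(h),a}\,x(h,a)\|\le\eta,\qquad|\one^\top x'(h,a)-P(h,a)|\le\eta.
\]
Then $\dist(\theta,\theta')\le C\eta$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $C\eta$. We may assume that $\eta$ is small. The inverses of $D'_o$ and $T'_a$ are bounded on $\Theta$. Put
\[
\bar G_m=\sum_aG_{m,a}\diag\pi_b(a\mid\cdot,m),
\]
and let $m^+$ be the window that follows $m$ after the pair $(a,o)$. Substitute the hypothesis into the flow equations for $x'$. By Assumption~\ref{asm:gen}(2) and positivity of $\pi_b$, the vectors $x(h,a)$ with $m(h)=m$ and $|h|<L+N$ span $\R^N$. Therefore
\begin{equation}\label{eq:gauge}
\bar G_{m^+}D_oT_a\approx D'_oT'_aG_{m,a},\qquad\one^\top G_{m,a}\approx\one^\top.
\end{equation}

\emph{Step 1: $G_{m,a}$ does not depend on the oldest pair of $m$.} The window $m^+$ does not contain that pair. Multiplying \eqref{eq:gauge} by $(D'_oT'_a)^{-1}$ proves the claim up to $C\eta$. We may thus write $G_{(w,z,o),a}\approx G_{z,o,a}$.

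\emph{Step 2: $G_{m,a}$ does not depend on $a$.} By \eqref{eq:gauge}, $(D'_o)^{-1}\bar G_{m^+}D_o\approx T'_aG_{m,a}T_a^{-1}$, and the right side does not involve $o$. Write $m^+=(w,z,o)$, fix $z$ and an entry $(i,s)$, and put
\[
y_o(a')=G_{z,o,a'}(i,s)\,\frac{P_O(o\mid s)}{P'_O(o\mid i)}.
\]
For $o\ne o'$ and every $w$ we obtain
\[
\sum_{a'}\pi_b(a'\mid s,w,z,o)\,y_o(a')-\sum_{a'}\pi_b(a'\mid s,w,z,o')\,y_{o'}(a')\approx0.
\]
The matrix in Assumption~\ref{asm:gen}(3) has kernel spanned by $(\one,-\one)$. Hence $y_o$ is within $C\eta$ of a constant vector. It follows that $G_{m,a}\approx\bar G_m$ for all $m$ and $a$.

\emph{Step 3: $\bar G_m$ does not depend on $m$.} Now \eqref{eq:gauge} reads $\bar G_m\approx(B'_{ao})^{-1}\bar G_{m^+}B_{ao}$. Fix $(a,o)$. If $\bar G$ depends, up to $C\eta$, only on the last $j\ge1$ pairs of its window, this equation shows that it depends only on the last $j-1$. After $L$ repetitions, $G_{m,a}\approx G$ for one matrix $G$.

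\emph{Step 4: $G$ is a permutation.} Summing \eqref{eq:gauge} over $o$ gives $GT_a\approx T'_aG$, and then \eqref{eq:gauge} gives $GD_o\approx D'_oG$. That is,
\[
G(i,s)\big(P_O(\cdot\mid s)-P'_O(\cdot\mid i)\big)\approx0.
\]
Each column of $G$ sums to nearly one, so column $s$ has an entry of at least $1/(2N)$, in some row $\sigma(s)$. Thus $P'_O(\cdot\mid\sigma(s))\approx P_O(\cdot\mid s)$. The columns of $P_O$ are distinct, so for small $\eta$ the map $\sigma$ is a permutation and $G(i,s)\approx0$ for $i\neq\sigma(s)$. After relabeling, $G\approx I$, $P'_O\approx P_O$ and $T'_a\approx T_a$.

Finally, $x'(h)\approx x(h)$ for $|h|=L$. Solving \eqref{eq:flow} backward gives $\nu'\approx\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
We may assume that $H$ is large. Let $\theta'\in\Theta$ be compatible at horizon $H$, with flow $x'$. Take its bridge from Lemma~\ref{lem:uniform}, with $p=1$ and $\lambda=0$, and let $J=\lfloor(H-L-N)/k\rfloor$. For $L\le t=|h|\le L+N$, let $\chi$ be the indicator of $\{\tau_t=h,A_{t+1}=a\}$. Applying \eqref{eq:series} under $\theta'$ gives
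\[
\Big\|x'(h,a)-\E\Big[\chi\sum_{j<J}\Pi_jg_{h_{j+1}}\Big]\Big\|\le\E\|\Pi_J\|.
\]
Both expectations involve only $\tau_H$, so we may compute them under $(\theta,\pi_b)$. The right side is at most $3^{-J}$ by \eqref{eq:moment}. Under $(\theta,\pi_b)$, the law of the future depends only on $S_t$, the window and $A_{t+1}$. The expectation on the left therefore has the form $G_{m(h),a}\,x(h,a)$. Also $\one^\top x'(h,a)=P(h,a)$. Lemma~\ref{lem:rigid} gives $\dist(\theta,\theta')\le Ce^{-cH}$.

Now let $0<\lambda<\Lambda(\infty)$. By Theorem~\ref{thm:dual}, $\Lambda_{\theta'}(\infty)>\lambda$ on a closed ball around $\theta$. For large $H$, every compatible $\theta'\in\Theta$ has a relabeling in that ball. Repeat the argument on the ball, using Lemma~\ref{lem:uniform} with this $\lambda$. The error is now at most $e^{-\lambda kJ}\le Ce^{-\lambda H}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
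For large $n$ we have $(|\A||\Ob|)^{k_n}\le\log n$. The number of tests and pairs $(h,a)$ is then $\exp(O(\log^2n))$. Since $\|\Pi_j\|<M$ for $j<J$, we have $Z\le M\log^4n$. Apply Bernstein's inequality, with failure probability $2\exp(-\log^3n)$, to $U$, to $Z^2$ and to each coordinate of $X$. Apply Hoeffding's inequality to $\chi$. Under any law, with probability at least $1-1/n$, the following hold simultaneously:
\begin{gather*}
\|\E_nX-\E X\|+|\E_nU-\E U|\le C\Big(\sqrt{\frac{\E Z^2\log^3n}{n}}+\frac{M\log^7n}{n}\Big),\\
|\E_nZ^2-\E Z^2|\le\tfrac12\E Z^2+\frac{CM^2\log^{11}n}{n},\qquad|\E_n\chi-\E\chi|\le\frac{\log n}{\sqrt n}.
\end{gather*}
Here $C$ depends only on $N$. On this event, for large $n$,
\begin{equation}\label{eq:conc}
\|\E_nX-\E X\|+|\E_nU-\E U|+n^{-2}\ \le\ \hat\sigma\ \le\ C\Big(\sqrt{\frac{\E Z^2}{n}}+\frac Mn\Big)\log^{14}n.
\end{equation}

\emph{(a)} Take a test valid for the true POMDP, and let $x$ be the true flow. Rounding changes the conditional mean of each block in \eqref{eq:series} by at most $2NMn^{-4}$. There are at most $H_n$ blocks, so $\|x(h,a)-\E X\|\le\E U+n^{-2}$. By \eqref{eq:conc}, $x$ satisfies \eqref{eq:Cn}.

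\emph{(b)} Since $d\le1$, we may assume that $n$ is large. Let $\theta'\in\mathcal C_n\cap\Theta$, with $x'$ satisfying \eqref{eq:Cn}. Round the bridge of Lemma~\ref{lem:uniform}, with $\lambda=0$, to the grid, and take $M=\lceil n^{1/p}\rceil$. This is a valid test with $k\le C$, bounded entries and $K\|\Psi\|_p\le1/2$. By \eqref{eq:moment}, $\E\|\Pi_j\|^p\le2^{-jp}$. Either $J=\bar J$ or $\|\Pi_J\|\ge M$, so
\[
\E U\le2^{-\bar J}+M^{1-p}\sum_j2^{-jp}\le Cn^{-1/q}
\]
once $H\ge C\log n$. Also $Z\le C\sum_j\|\Pi_j\|\,1\{\|\Pi_j\|<M\}$, so Minkowski's inequality gives $\E Z^2\le CM^{2-p}$. Hence $\hat\sigma\le Cn^{-1/q}\log^{14}n$. By \eqref{eq:Cn} and \eqref{eq:conc},
\[
\|x'(h,a)-\E X\|\le\E U+2\hat\sigma\le Cn^{-1/q}\log^{14}n,
\]
and $|\one^\top x'(h,a)-P(h,a)|\le2n^{-1/2}\log n$. The stopping rule does not depend on $h$. Thus, as in the previous proof, $\E X=G_{m(h),a}\,x(h,a)$ for $L\le|h|\le L+N\le k_n$. Lemma~\ref{lem:rigid} completes the proof.
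\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

For an action $a_*$ and a nonzero $w$ with $\one^\top w=0$, let $\theta_\epsilon$ be $\theta$ with $T_{a_*}$ replaced by $T_{a_*}+\epsilon w\one^\top$. This is a POMDP for small $\epsilon>0$.

\begin{lemma}\label{lem:sens}
Under Assumptions~\ref{asm:pos} and~\ref{asm:gen}, $d(\theta,\theta_\epsilon)\ge c\epsilon$ for small $\epsilon$.
\end{lemma}

\begin{proof}
Let $h$ be a shortest word with $\one^\top B_hD_ow\ne0$ for some $o$. By Assumption~\ref{asm:gen}(2), it exists and $|h|<N$. Consider the probability of the word $a_*oh$ under the policy that plays its actions. This is a policy value, since $\ell\ge N$. Its derivative at $\epsilon=0$ has one term for each occurrence of $a_*$. The first term is $\one^\top B_hD_ow$. Every other term contains a factor $\one^\top B_{h'}D_{o'}w$ with $|h'|<|h|$, and so vanishes.
\end{proof}

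\begin{lemma}\label{lem:hide}
Let Assumptions~\ref{asm:pos} and~\ref{asm:gen} hold, let $\lambda>\Lambda(q)$, and put $W_H=\sum_{j=0}^He^{\lambda j}$. There are $a_*$ and $w$ with the following property. For every small $\epsilon$ there is a logger under $\theta_\epsilon$ whose law of $\tau_H$, for each $H$, is within total variation $H(C\epsilon W_H)^q$ of $P$ if $q<\infty$. If $q=\infty$, the two laws are equal whenever $C\epsilon W_H\le1$.
\end{lemma}

\begin{proof}
Take the mask $\delta$ of Lemma~\ref{lem:mask}. Note that $\one^\top\delta(h,a)=\sum_o\one^\top\delta(hao)=0$. Choose $a_*$ with $\delta(\emptyset,a_*)\neq0$, and let $w=T_{a_*}\delta(\emptyset,a_*)$. Then $w\ne0$, $\one^\top w=0$ and $D_ow=\delta(a_*o)$. Define
\[
\phi(h)=\sum P(h',a_*)\,\delta(h''),\qquad\phi(h,a)=\sum P(h',a_*)\,\delta(h'',a),
\]
where the sums run over the factorizations $h=h'h''$ in which $h''$ begins with action $a_*$. Then $\phi(\emptyset)=0$, $\phi(h)=\sum_a\phi(h,a)$, $\one^\top\phi(h,a)=0$, and
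\[
\phi(hao)=B_{ao}\phi(h,a)+1\{a=a_*\}P(h,a)D_ow.
\]
Put $x'=x+\epsilon\phi$. Since $\one^\top x'(h,a)=P(h,a)$, the last display says that $x'$ is a flow of $\theta_\epsilon$. It has root $\nu$ and exactly the observed probabilities $P$. It may fail to be nonnegative.

Let $V(h)=\max_a\|\phi(h,a)\|/P(h)$, and call $h$ \emph{bad} if $\epsilon V(h)>1/K$. By \eqref{eq:K}, $x'(h,a)\ge0$ when $h$ is not bad. Let the logger use the probabilities $x'(h,a)_s/x'(h)_s$ until it first reaches a bad history, and act uniformly from then on. By induction, every word with no bad proper prefix has probability $P(h)$ under this logger. The total variation distance is therefore at most $\sum_{t<H}P(\tau_t\text{ is bad})$.

To bound this sum, use \eqref{eq:K} again:
\[
V(h)\le K\sum_{\text{suffixes }h''\text{ of }h}\ \max_a\frac{\|\delta(h'',a)\|}{P(h'')}.
\]
The suffix of length $j$ of $\tau_t$ has law at most $KP(\cdot)$. Moreover $\delta(h'',a)=B_{ao}^{-1}\delta(h''ao)$, and $cP(h'')\le P(h''ao)\le P(h'')$. So the term of length $j$ has $L^q$ norm at most $C\|\delta\|_{j+1,q}\le Ce^{\lambda j}$. Hence $V(\tau_t)$ has $L^q$ norm at most $CW_H$ for $t<H$. For finite $q$, apply Markov's inequality. For $q=\infty$, no such history is bad when $C\epsilon W_H\le1$.
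\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Since $\lambda\ne0$, we have $W_H\le C\max(1,e^{\lambda H})$. Apply Lemma~\ref{lem:hide} with $q=\infty$ and $\epsilon=c\min(1,e^{-\lambda H})$, and then Lemma~\ref{lem:sens}. If $\Lambda(\infty)<0$, take $\lambda<0$, so that $\epsilon$ does not depend on $H$. The limit at the end of the theorem follows from parts (a) and (b), the openness in Theorem~\ref{thm:dual}, and $\rho_H\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the laws of the whole sample under $(\theta,\pi_b)$ and under $\theta_\epsilon\in\Theta$ with some logger are within total variation $u$. Under the first law, an honest set then contains both POMDPs with probability at least $1-2\alpha-u$. By Lemma~\ref{lem:sens}, its diameter is then at least $c\epsilon$.

For (a), let $\gamma>\gamma'>1/q^*$ and $\epsilon=n^{-\gamma'}$. It suffices to show $u\to0$. If $q^*=2$, take any $a_*$ and $w$, and keep the logger $\pi_b$. The Kullback--Leibler divergence of the samples, even with the states included, is at most $CnH\epsilon^2\to0$. If $q^*>2$, choose $q\in[2,q^*)$ with $1/q<\gamma'$. Then $\Lambda(q)\le0$, so Lemma~\ref{lem:hide} applies with any $\lambda>0$. It gives $u\le nH(CH\epsilon e^{\lambda H})^q$. Because $H=O(\log n)$, this tends to zero if $\lambda$ is small enough.

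For (b), take $\lambda\in(\Lambda(q),0)$, so that $W_H\le C$. With $\epsilon=c(nH)^{-1/q}$ and $c$ small, Lemma~\ref{lem:hide} gives $u\le1/2-\alpha$.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
A mask must have $\delta(h,a)\in\mathcal K_a:=T_a^{-1}\ker P_O$ for all $h,a$. If $P_O$ has rank $N$, this forces $\delta=0$.

In general, $\mathcal K_a$ is a subspace of $\one^\perp$ of dimension at least $N-|\Ob|$. Every invertible linear map of $\one^\perp$, scaled down, is the restriction of a positive invertible stochastic matrix. So the $\mathcal K_a$ can be placed arbitrarily, and they can span $\one^\perp$ when $|\A|(N-|\Ob|)\ge N-1$. This is a polynomial rank condition after clearing determinants, so it then holds for almost every $T$. Choose linear maps $\Gamma_a:\one^\perp\to\mathcal K_a$ that sum to the identity. Start from any nonzero $\delta(\emptyset)\in\one^\perp$ and set $\delta(h,a)=\Gamma_a\delta(h)$. Then $\delta(hao)\in\one^\perp$, so the recursion continues and defines a mask. It satisfies $\|\delta(h)\|/P(h)\le C^{|h|+1}$.
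\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Write $k=k_\Delta$. First suppose that the state never moves, and let $\hat s$ be its maximum likelihood estimate from $k$ observations. Two columns of $P'_O$ have Hellinger affinity at most $\sqrt{1-\Delta^2}$. So $\hat s$ errs with probability at most $Ne^{-k\Delta^2/2}\le1/4$ in every state. The matrix $W(i,s)=\Pr_s(\hat s=i)$ thus satisfies $\|W-I\|\le1/2$ and $\|W^{-1}\|\le2$.

Put $g_h=W^{-1}\e_{\hat s(h)}$. Let column $s$ of $F(h)$ be the conditional mean of $g$, given the observations in $h$ and the fixed state $s$. Then $F$ is a bridge with zero remainder for the POMDP with identity transitions, and $\|F(h)\|\le2$.

Apply \eqref{eq:correct} to obtain a bridge $F'$ for $\theta'$. The difference $\Phi=F'-F$ satisfies $\Phi(\emptyset)=0$ and
\[
\Phi(hao)=\Phi(h)+F'(h)\big((T'_a)^{-1}-I\big).
\]
Since $\|T'_a-I\|\le1/(5k)$, we get $2+\|\Phi(hao)\|\le(2+\|\Phi(h)\|)/(1-1/(5k))$. At level $k$ this gives $2+\|\Psi_h\|\le5/2$. The claims about the series follow from \eqref{eq:series} and bounded convergence. For a mask, \eqref{eq:pair} gives $\|\delta(h)\|\le\frac12\sum_{|h'|=k}\|\delta(hh')\|$. Hence $\|\delta\|_{jk,q}\ge\sum_{|h|=jk}\|\delta(h)\|\ge2^j\|\delta(\emptyset)\|$.
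\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $\A=\{0,1\}$, $\Ob=\{\pm1\}$, $u=(1,-2,1)^\top$ and $v=(-1,0,1)^\top$. For large $R$, put $u_a=(u+(-1)^aRv)/\mu_a$. Define $T_a$ by
\[
T_a\one=\one,\qquad T_au_a=u,\qquad T_au=v/R.
\]
This matrix is invertible, preserves $\one^\perp$, and tends to $\one\one^\top/3$ as $R\to\infty$. So it is positive and stochastic for large $R$. Let $\nu$ and $\pi_b$ be uniform, and let $P_O(o\mid s)=(1+o\xi v_s)/2$ for a small $\xi>0$.

The kernel of $P_O$ is spanned by $u$. The masks are therefore the flows with nonzero root and $\delta(h,a)=z(h,a)u_a$ for scalars $z(h,a)$. We have
\[
D_ou=\frac{u+o\xi v}2=\sum_{a'}\kappa(o,a')u_{a'},\qquad\kappa(o,a')=\frac{\mu_{a'}}4\Big(1+(-1)^{a'}\frac{o\xi}R\Big).
\]
Since $u_0,u_1$ are independent, \eqref{eq:flow} is equivalent to $z(hao,a')=\kappa(o,a')z(h,a)$.

For nearby pairs $(\theta,\pi_b)$ the same description holds, with $u$ spanning $\ker P_O$ and $u_a=T_a^{-1}u$ varying continuously. Take $\xi$ and the neighborhood small enough that $4\kappa(o,a')/\mu_{a'}$ and $4P(hao)/P(h)$ always lie in $[e^{-\zeta/2},e^{\zeta/2}]$. For every mask, $\|\delta\|_{k,q}$ is then within a factor $Ce^{\zeta k}$ of $((\mu_0^q+\mu_1^q)/2)^{k/q}$, where $C$ may depend on the mask. The proposition follows.
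\end{proof}

\paragraph{Loggers that use only the state.}
Let Assumption~\ref{asm:pos} and Assumption~\ref{asm:gen}(1) hold, and suppose $\pi_b$ depends on the state alone. Put $Q_a=\diag\pi_b(a\mid\cdot)$. Fix two actions $a_0,a_1$. Since the columns of $P_O$ are distinct, there is $z\in\one^\perp$ with $P_OT_{a_0}z\neq0$. Let
\[
G_{a_0}=I+\epsilon z\one^\top Q_{a_0}^{-1},\qquad G_{a_1}=I-\epsilon z\one^\top Q_{a_1}^{-1},
\]
and let $G_a=I$ for other actions. Then $\one^\top G_a=\one^\top$ and $\sum_aG_aQ_a=I$. So $x'(h)=x(h)$ and $x'(h,a)=G_ax(h,a)$ form a flow for the transitions $T'_a=T_aG_a^{-1}$, with the same observed probabilities. For small $\epsilon$, the matrices $T'_a$ are stochastic, and $x'$ is nonnegative at every depth by \eqref{eq:K}. Yet the law of $O_1$ under action $a_0$ has derivative $-(\one^\top Q_{a_0}^{-1}\nu)P_OT_{a_0}z\ne0$ at $\epsilon=0$. The policy values are therefore not identified at any horizon.

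\end{document}
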